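# A TWO FUNCTION METAMINIMAX THEOREM OF ARBITRARY DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two function metaminimax theorem of Lin and Yu is shown to be the case $k=0$ of a theorem valid in every homological degree $k\le\infty$. For lower semicontinuous functions on a compact Hausdorff space, with concavity and equicontinuity assumptions in the other variable, we determine exactly which patterns of vanishing homology of level sets and their finite intersections force the two function minimax inequality.

## 1. Introduction

This note extends the metaminimax theorem of Lin and Yu [12] so that connectedness may be replaced by a condition in one higher degree, the lower degrees being supplied by the second function.

Minimax theorems with hypotheses on the shape of level sets fall mainly into two groups. (1) Theorems based on connectedness, usually of all finite intersections of level sets, as in Terkelsen [21], Geraghty–Lin [6], König [10], Oettli–Schläger [16], Lin–Cheng [11] and Greco–Horvath [7]. Simons [17], [18] isolated the underlying induction, and two function results were given by Lin–Yu [12], Kindler [9] and Naselli [15]. (2) Theorems of fixed point type, which use convex, contractible or acyclic sets, as in Debreu [3], Bourgin [2], Horvath [8] and the two function theorem of Fan [4] and Liu [13]. The survey [19] describes the earlier history.

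Theorem 1 below contains the main theorem of [12], and hence that of [18], for $k=0$. It gives the Fan–Liu theorem for $k=\infty$. Here is a typical consequence in between. Let $X$ be convex and $Y$ compact Hausdorff, let $f\le g$ be jointly continuous, and let $f$ be quasi-concave in $x$. If the individual level sets of $g$ have no reduced homology below degree $k$, and the finite intersections of level sets of $f$ have none in the single degree $k$, then
$$\inf_{Y}\sup_{X} f\le \sup_{X}\inf_{Y} g. \tag{$*$}$$
Theorem 6 proves this, together with a version in which $X$ has no linear or topological structure. In particular, on a compact Hausdorff space the hypothesis on intersections in Terkelsen's theorem can be replaced by acyclicity of the individual level sets (Corollary 7). Theorem 9 shows that, in the setting of Theorem 6, there are no further theorems of this kind.

For convex $X$, the cases $k=0$ and $k=\infty$ belong to the two known groups. To our knowledge, the intermediate degrees, the cases $k\geq1$ of Corollary 7, and Theorem 9 are new. The induction on good sets comes from Simons, and chains are constructed by the classical method of acyclic carriers. Conditions on one homology group of each intersection occur in Montejano's Helly type theorem [14], where the degree depends on the number of sets.

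Let $X,Y$ be nonempty sets and $f,g:X\times Y\to\mathbb R$. Write $f^*=\inf_Y\sup_X f$ and $f_*=\sup_X\inf_Y f$. Put $L_f^\beta(x)=\{y:f(x,y)\le\beta\}$ and $L_f^\beta(W)=\bigcap_{x\in W}L_f^\beta(x)$ for any $W\subset X$, with $L_f^\beta(\emptyset)=Y$. Since $(*)$ is trivial when $g_*=\infty$, we fix a real $\beta_0>g_*$ and set $I=(g_*,\beta_0)$. Coefficients lie in a fixed field $\mathbb F$.

DEFINITIONS. 1. Let $\mathcal L$ be a family of subsets of $Y$ that contains $\emptyset$ and $Y$ and is closed under finite unions and intersections. A *chain theory* on $\mathcal L$ is a chain complex $C(Y)$ in degrees $\ge-1$, with subcomplexes $C(A)$ for $A\in\mathcal L$, such that $C_{-1}(A)=\mathbb F$, $C_j(\emptyset)=0$ for $j\ge0$, and
$$C(A\cap B)=C(A)\cap C(B),\qquad C(A\cup B)=C(A)+C(B).$$
We write $\tilde H_j(A)$ for the homology of $C(A)$. In the *point theory*, defined on all subsets of $Y$, the space $C_0(A)$ has basis $A$, $\partial y=1$, and $C_j(A)=0$ for $j>0$.

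2. Let $A,B,H\in\mathcal L$ with $H\subset A\cup B$. The triple $(A,B,H)$ is *$k$-pseudoconnected* if every $(k-1)$-cycle that bounds both in $A\cap H$ and in $B\cap H$ also bounds in $A\cap B$.

Following [17], $A$ and $B$ are *joined* by $H$ if $H\subset A\cup B$ and $H$ meets both. A family is *pseudoconnected* if any two members joined by a member intersect. This is exactly $0$-pseudoconnectedness of its triples in the point theory.

3. A *complex* $P$ is a nonempty set of tuples $(x_0,\dots,x_j)$, called $j$-cells, that is closed under passing to nonempty subtuples (faces). Repeated entries are allowed. Its augmented chain complex is $\mathbb F[P]$. All chain maps are the identity in degree $-1$.

A *carrier* on $P$ is a map $K:P\to\mathcal L$ with $K(\sigma')\subset K(\sigma)$ whenever $\sigma'$ is a face of $\sigma$. A *$k$-selection* of $K$ is a chain map $\varphi:\mathbb F[P]\to C(Y)$, defined in degrees $\le k$, with $\varphi\sigma\in C(K(\sigma))$. We write $K\cap Z$ for the carrier $\sigma\mapsto K(\sigma)\cap Z$.

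4. A set $A$ and a carrier $K$ on $P$ are *$k$-joined* by a carrier $J$ on $Q$ if $J$ has a $k$-selection and the following holds. In degrees $\le k$ there are chain maps $u,v:\mathbb F[P]\to\mathbb F[Q]$ and a linear map $D$ of degree $+1$, zero in degree $-1$, with $\partial D+D\partial=u-v$, such that
$$J(\tau)\subset K(\sigma),\qquad J(\tau)\subset A,\qquad J(\tau)\subset A\cup K(\sigma)$$
for the cells $\tau$ occurring in $u\sigma$, $v\sigma$, $D\sigma$, respectively.

## 2. Main results

THEOREM 1. *Let $Y$ be a topological space and $0\le k\le\infty$. Fix a chain theory on a family containing all $L_f^\beta(x)$ with $x\in X$, $\beta\in I$. Suppose that*

(i) *every $f(x,\cdot)$ is lower semicontinuous, and $L_f^{\beta_0}(x_0)$ is compact for some $x_0\in X$.*

*For each finite sequence $a_1,\dots,a_n$ in $X$, put $Z_i^\beta=L_f^\beta(\{a_1,\dots,a_i\})$. Suppose that there are nonempty classes of carriers $\mathcal P_i^\beta$ $(0\le i\le n,\ \beta\in I)$ satisfying* (ii)–(iv) *below. Here an index $i$ is called good if $K\cap Z_i^\beta$ has a $k$-selection for all $\beta\in I$ and $K\in\mathcal P_i^\beta$.*

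(ii) *For each $K\in\mathcal P_0^\beta$ there is a carrier $G\subset K$ on the same complex with $\tilde H_{j-1}(G(\sigma))=0$ for all $j$-cells $\sigma$, $j\le k$.*

(iii) *If $i-1$ is good and $K\in\mathcal P_i^\beta$, there is a carrier $J$ such that $L_f^\beta(a_i)$ and $K$ are $k$-joined by $J\cap Z$, where $Z=Z_{i-1}^\beta$.*

(iv) *If $k<\infty$, this $J$ can be chosen so that*
$$\big(L_f^\beta(a_i)\cap Z,\ K(\sigma)\cap Z,\ J(\tau)\cap Z\big)$$
*is $k$-pseudoconnected whenever $\sigma$ is a $k$-cell, $\tau$ is a $(k+1)$-cell, and the first two sets cover the third.*

*Then $(*)$ holds.*

PROOF. Fix $a_1,\dots,a_n$. For $G$ as in (ii), construct a selection $\varphi$ by induction on dimension. If $\sigma$ is a $j$-cell with $j\le k$, then $\varphi\partial\sigma$ is a $(j-1)$-cycle in $G(\sigma)$, so it is the boundary of some $\varphi\sigma\in C_j(G(\sigma))$. Thus $0$ is good.

Suppose that $i-1$ is good. Take $\beta\in I$ and $K\in\mathcal P_i^\beta$, and let $J,u,v,D$ and a $k$-selection $\varphi$ of $J\cap Z$ be given by (iii) and (iv). Put
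$$A=L_f^\beta(a_i)\cap Z,\qquad B_\sigma=K(\sigma)\cap Z.$$
We construct a $k$-selection $\psi$ of $\sigma\mapsto A\cap B_\sigma=K(\sigma)\cap Z_i^\beta$.

If $\dim\sigma<k$, then $\varphi D\sigma\in C(A\cup B_\sigma)$. Hence
$$\varphi D\sigma=E\sigma+F\sigma\quad\text{with}\quad E\sigma\in C(A),\ F\sigma\in C(B_\sigma).$$
Extend $E$ and $F$ linearly, with value zero in degree $-1$. The homotopy identity allows us to define, in degrees $<k$,
$$\psi=\varphi v+\partial E+E\partial=\varphi u-\partial F-F\partial. \tag{1}$$
This is a chain map. The first expression shows that $\psi\sigma\in C(A)$, and the second that $\psi\sigma\in C(B_\sigma)$. If $k=\infty$, the construction is complete.

Let $k<\infty$ and let $\sigma$ be a $k$-cell. Set
$$c_0=\varphi v\sigma+E\partial\sigma\in C_k(A),\qquad c_1=\varphi u\sigma-F\partial\sigma\in C_k(B_\sigma).$$
By (1), $\partial c_0=\partial c_1=\psi\partial\sigma$. Writing $D\sigma=\sum\lambda_\tau\tau$ with all $\lambda_\tau\neq0$, we have
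$$c_1-c_0=\varphi(\partial D\sigma)=\sum\lambda_\tau\,\varphi\partial\tau. \tag{2}$$
Each $\varphi\partial\tau$ is a $k$-cycle in the set $H_\tau=J(\tau)\cap Z\subset A\cup B_\sigma$. Split it as $b^1_\tau-b^0_\tau$, with $b_\tau^0\in C_k(A\cap H_\tau)$ and $b^1_\tau\in C_k(B_\sigma\cap H_\tau)$. Then $\partial b^0_\tau=\partial b^1_\tau$. By (iv), this cycle equals $\partial e_\tau$ for some $e_\tau\in C_k(A\cap B_\sigma)$. By (2),
$$c_0-\sum\lambda_\tau b_\tau^0=c_1-\sum\lambda_\tau b_\tau^1,$$
so this chain lies in $C(A)\cap C(B_\sigma)$. Therefore
$$\psi\sigma=c_0-\sum\lambda_\tau b_\tau^0+\sum\lambda_\tau e_\tau$$
belongs to $C_k(A\cap B_\sigma)$ and has boundary $\psi\partial\sigma$. Thus $i$ is good.

It follows that $n$ is good. A selection assigns to a vertex a $0$-chain with boundary $1$, so $Z_n^\beta\ne\emptyset$ for all $\beta\in I$. Consequently the closed sets $L_f^\beta(x)\cap L_f^{\beta_0}(x_0)$, for $x\in X$ and $\beta\in I$, have the finite intersection property. By (i) they have a common point $y$, and $\sup_x f(x,y)\le g_*$. □

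COROLLARY 2 (Lin–Yu [12, Theorem 1]). *Let $Y$ be a topological space and $f\le g$. Let every $f(x,\cdot)$ be lower semicontinuous and every $L_f^{\beta_0}(x)$ compact. Suppose that the following hold whenever $\beta>g_*$, $W$ is finite, and $L_f^{g_*}(W)$ meets every $L_f^{g_*}(x)$:*

(a) *the family $\{L_f^\beta(x)\cap L_f^\beta(W)\}_{x\in X}$ is pseudoconnected;*

(b) *for all $a,x\in X$, some member of this family joins $L_f^\beta(a)$ and $L_g^\beta(x)$.*

*Then $(*)$ holds.*

PROOF. Use $k=0$ and the point theory. Let $\mathcal P_i^\beta$ consist of the carriers on one vertex with value $L_f^\beta(x)$, $x\in X$. Condition (ii) holds with $G=L_g^\beta(x)\neq\emptyset$.

If $i-1$ is good, compactness shows that (a) and (b) apply to $W=\{a_1,\dots,a_{i-1}\}$. Let $H$ be given by (b) for $a_i$ and $x$. Define $J$ on an edge by
$$J(0)=H\cap L_f^\beta(a_i),\qquad J(1)=H\cap L_f^\beta(x),\qquad J(0,1)=H.$$
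These sets are nonempty, and (iii) holds with $v\sigma=(0)$, $u\sigma=(1)$, $D\sigma=(0,1)$. Condition (iv) follows from (a). □

REMARK 1. In this proof the level sets of $g$ serve only to supply points. For $k>0$ they can also supply the chains of positive degree in (ii), while (iv) concerns $f$ in degree $k$ alone. This division is used in the next section.

## 3. Applications of the main theorem

Throughout this section, $Y$ is compact Hausdorff, $f\le g$, and all $f(x,\cdot)$ and $g(x,\cdot)$ are lower semicontinuous. We use the chain theory of the following standard lemma, whose part (c) is Alexander's addition argument [1]. A nonempty closed set is *acyclic* if all its groups $\tilde H_j$ vanish.

LEMMA 3. (a) *There is a chain theory on the closed subsets of $Y$ for which $\tilde H_j(A)$ is the dual of the reduced Čech cohomology of $A$ in degree $j$.*

(b) *If $\tilde H_j$, $j\ge0$, vanishes on the finite intersections of a nonempty family of closed sets, then it vanishes on the intersection of the family.*

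(c) *If $H\subset A\cup B$ and $\tilde H_k(H)=0$, then $(A,B,H)$ is $k$-pseudoconnected.*

PROOF. Let $\Phi^j$ be the space of all functions $Y^{j+1}\to\mathbb F$, with the Alexander–Spanier coboundary and $\Phi^{-1}=\mathbb F$. The support of $c\in\Phi^j$ is the closed set of points having no neighbourhood $O$ with $c=0$ on $O^{j+1}$. Let $N(A)$ be the subcomplex of cochains whose support misses $A$, with $N^{-1}(A)=0$. Clearly $N(A\cup B)=N(A)\cap N(B)$.

If $c\in N^j(A\cap B)$, $j\geq0$, choose an open set $O\supset A\cap\operatorname{supp}c$ whose closure misses $B\cap\operatorname{supp}c$. Then $c'=1_O(y_0)c\in N(B)$ and $c-c'\in N(A)$. Thus $N(A\cap B)=N(A)+N(B)$, and the annihilators $C(A)$ of $N(A)$ form a chain theory.

The quotient $\Phi/N(A)$ is the direct limit of the augmented Alexander–Spanier complexes of the neighbourhoods of $A$. So (a) and (b) follow from tautness and continuity [20, Section 6.6].

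For (c), let $z=\partial c_0=\partial c_1$ with $c_0\in C_k(A\cap H)$ and $c_1\in C_k(B\cap H)$. Write $c_0-c_1=\partial(e_0+e_1)$ with $e_0\in C(A)$ and $e_1\in C(B)$. Then $c_0-\partial e_0=c_1+\partial e_1$ lies in $C(A\cap B)$ and has boundary $z$. □

We consider two alternative conditions in the variable $x$.

**(A)** $X$ is a convex subset of a real vector space, every $f(\cdot,y)$ is quasi-concave, and the family $\{f(\cdot,y),g(\cdot,y):y\in Y\}$ is equicontinuous on each polytope in $X$.

**(B)** $X$ is any set, and both of the following hold.

(B1) There is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that for all $x_1,x_2\in X$ some $x_3\in X$ satisfies
$$f(x_3,\cdot)\ge\min\{f(x_1,\cdot),f(x_2,\cdot)\}+\omega\big(|f(x_1,\cdot)-f(x_2,\cdot)|\big).$$

(B2) There is a real $M\ge\beta_0$ such that for each $\varepsilon>0$ some $\delta>0$ satisfies, for all $x,x'\in X$,
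$$f(x',\cdot)\ge\min\{f(x,\cdot),M\}-\delta\ \Longrightarrow\ g(x',\cdot)\ge\min\{g(x,\cdot),M\}-\varepsilon .$$

Condition (B1) is Terkelsen's midpoint condition when $\omega(t)=t/2$, and it includes the weighted condition of [6]. Condition (B2) is automatic when $g=f$. The next two lemmas provide the joins.

Let $\Delta$ be a polytope in a convex $X$, with a Euclidean metric. For a tuple $\sigma$ in $\Delta$, let $B_r(\sigma)$ be the set of points of $\Delta$ at distance at most $r$ from every entry of $\sigma$. On the complex of tuples of dimension at most $d$ with $B_r(\sigma)\ne\emptyset$, define the carrier
$$K^\beta_{r,d}(\sigma)=L_f^\beta(B_r(\sigma)).$$

LEMMA 4. *Let $f$ be quasi-concave in $x$, $a\in\Delta$, and $Z\subset Y$ closed. If $K^\beta_{2r,d+1}\cap Z$ has a $k$-selection, then it $k$-joins $L_f^\beta(a)$ and $K^\beta_{r,d}$.*

PROOF. Choose a positive integer $N\ge(\operatorname{diam}\Delta)/r$ and put $T_mx=x+\frac mN(a-x)$. Let $u$ and $v$ be induced by $T_0$ and $T_N$. They have the required inclusions, because $B_r(\sigma)\subset B_{2r}(\sigma)$ and $a\in B_{2r}(a,\dots,a)$. The sum of prism operators
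$$D(x_0,\dots,x_j)=\sum_{m=0}^{N-1}\sum_{l=0}^j(-1)^l\,(T_{m+1}x_0,\dots,T_{m+1}x_l,T_mx_l,\dots,T_mx_j)$$
satisfies $\partial D+D\partial=u-v$.

Let $\tau$ occur in the $m$th prism over $\sigma$. For each $x\in B_r(\sigma)$ we have $T_mx\in B_{2r}(\tau)$. So $\tau$ is a cell, and quasi-concavity gives
$$K^\beta_{2r,d+1}(\tau)\subset L_f^\beta(T_mx)\subset L_f^\beta(a)\cup L_f^\beta(x).$$
Intersecting over $x\in B_r(\sigma)$ gives the remaining inclusion. □

Now let $S$ be a set and let $h:S\times Y\to[c,M]$ be a bounded function satisfying (B1). For $w:Y\to\mathbb R$, put $U(w)=\{x\in S:h(x,\cdot)\ge w\}$. Sets of this form are closed under finite intersections. For $U\subset S$, let $R_\delta(U)$ consist of the tuples $(x_0,\dots,x_j)$ in $U$ with
$$h(x_l,\cdot)\ge h(x_i,\cdot)-\delta\quad\text{for } i<l.$$
This is a directed Rips complex; compare [22]. We abbreviate $h(x,\cdot)$ to $h_x$.

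LEMMA 5. *If $U=U(w)\neq\emptyset$, $j\ge0$ and $\delta>0$, then every $j$-cycle of $R_\delta(U)$ bounds in $R_{(j+1)\delta}(U)$.*

PROOF. We first find $\kappa>0$ such that for all $x,a\in S$ some $x'\in S$ satisfies
$$h_{x'}\ge\min\{h_x,h_a\},\qquad h_{x'}\ge h_x-\delta,\qquad h_{x'}\ge\min\{h_x+\kappa,\ h_a-\delta\}. \tag{3}$$
Put $z_0=a$, and obtain $z_{m+1}$ by applying (B1) to $x$ and $z_m$. By induction,
$$h_{z_m}\ge\min\{h_x,h_a\},\qquad h_{z_m}\ge\min\{h_x-\delta,\ c+m\omega(\delta)\}.$$
At points where $h_a\ge h_x+\delta$ we also have $h_{z_m}\ge h_x+\kappa_m$, where $\kappa_0=\delta$ and $\kappa_{m+1}=\omega(\kappa_m)$. At all other points, $\min\{h_x,h_a\}\ge h_a-\delta$. Choose $N$ with $N\omega(\delta)\ge M-c$. Then (3) holds with $x'=z_N$ and $\kappa=\kappa_N$.

We now argue by induction on $j$, assuming the lemma in all lower degrees for all $U$ and $\delta$. Fix $a\in U$ and put
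$$U_m=U\cap U\big(\min\{c+m\kappa,\ h_a-\delta\}\big),$$
so that $U_0=U$. For a cell $\sigma=(x_0,\dots,x_i)$ of $R_\delta(U_m)$ with $i\le j$, put
$$E_\sigma=U\cap U\big(h_{x_0}-(i+1)\delta\big).$$
This set contains the entries of $\sigma$, and it contains $E_{\sigma'}$ for every face $\sigma'$ of $\sigma$. By (3), applied to $x_0$ and $a$, it meets $U_{m+1}$.

Construct a chain map $\theta$ in degrees $\le j$ such that, for each $i$-cell $\sigma$, the chain $\theta\sigma$ lies in $R_{i!\delta/j!}(E_\sigma\cap U_{m+1})$. For $i=0$, choose any point of $E_\sigma\cap U_{m+1}$. For $i>0$, fill the $(i-1)$-cycle $\theta\partial\sigma$ by the induction hypothesis.

Let $x*$ denote the operation of prefixing $x$ to tuples. Define $\Gamma=0$ in degree $-1$ and, recursively,
$$\Gamma\sigma=x_0*(\sigma-\theta\sigma-\Gamma\partial\sigma).$$
Every $x\in E_\sigma$ satisfies $h_x\ge h_{x_0}-(j+1)\delta$, so $\Gamma\sigma$ is a chain of $R_{(j+1)\delta}(E_\sigma)$. By induction the chain in parentheses is a cycle, and $\partial\Gamma+\Gamma\partial=\mathrm{id}-\theta$.

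Hence each $j$-cycle of $R_\delta(U_m)$ is homologous in $R_{(j+1)\delta}(U)$ to a cycle of $R_\delta(U_{m+1})$. Repeat this until $c+m\kappa\ge M$. Then $U_m\subset U(h_a-\delta)$, and each cycle $z$ of $R_\delta(U_m)$ is the boundary of the chain $a*z$ of $R_\delta(U)$. □

THEOREM 6. *Assume* (A) *or* (B). *Let $0\le p\le k\le\infty$, and suppose that for all $\beta\in I$:*

(a) *$\tilde H_j(L_g^\beta(x))=0$ for all $x\in X$ and $0\le j<p$;*

(b) *$\tilde H_j(L_f^\beta(x))=0$ for all $x\in X$ and $p\le j<k$;*

(c) *if $k<\infty$, then $\tilde H_k(L_f^\beta(W))=0$ for all nonempty finite $W\subset X$.*

*Then $(*)$ holds.*

PROOF. Condition (i) of Theorem 1 holds, and $g_*$ is finite. Fix $a_1,\dots,a_n$. For $\beta\in I$, put $\alpha=(g_*+\beta)/2$ and $\varepsilon=(\beta-\alpha)/(n+1)$. For $j\le n$, define
$$G(x_0,\dots,x_j)=\begin{cases}L_g^{\alpha+j\varepsilon}(x_0),&j\le p,\\ L_f^{\alpha+j\varepsilon}(x_0),&j>p.\end{cases}$$
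These sets are nonempty, and by (a) and (b) their homology is as required in (ii). Moreover, $G$ is a carrier provided that the first two entries of every cell satisfy
$$L_f^\gamma(x_1)\subset L_f^{\gamma+\varepsilon}(x_0),\qquad L_g^\gamma(x_1)\subset L_g^{\gamma+\varepsilon}(x_0)\qquad(\gamma\le\beta-\varepsilon). \tag{4}$$

*Case* (A). Let $\Delta$ be the convex hull of the $a_i$. Choose $r=r(\beta)>0$ so that every $f(\cdot,y)$ and $g(\cdot,y)$ varies by at most $\varepsilon$ between points of $\Delta$ at distance at most $2r$. Put
$$\mathcal P_i^\beta=\{K^\beta_{2^{-i}r,\,n-i}\}.$$
Then (4) holds on the complex of $K^\beta_{r,n}$, and $G\subset K^\beta_{r,n}$. This gives (ii). Lemma 4 gives (iii), with $J$ the member of $\mathcal P_{i-1}^\beta$. Each $J(\tau)\cap Z_{i-1}^\beta$ is an intersection of sets $L_f^\beta(x)$, so (iv) follows from (c) and Lemma 3.

*Case* (B). Let $c<M$ be a common lower bound of the functions $f(a_i,\cdot)$. Put $S=\{x:f(x,\cdot)\ge c\}$ and $h=\min\{f,M\}$. On $S$, the function $h$ satisfies (B1) with $\min\{\omega(t),t\}$ in place of $\omega(t)$. At levels below $M$, its level sets are those of $f$.

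Choose $\delta_0(\beta)\le\varepsilon$ according to (B2). Recalling that $\alpha\in I$ is a function of $\beta$, define recursively
$$\delta_i(\beta)=\frac1{n!}\min\Big\{\delta_{i-1}(\alpha),\ \frac{\beta-\alpha}{n}\Big\}.$$
Put $d_i=\min\{k,n-i\}$. Let $\mathcal P_i^\beta$ consist of the carriers
$$K(x_0,\dots,x_j)=L_h^{\beta+j\delta}(x_0)$$
on the cells of $R_\delta(S)$ of dimension at most $d_i$, for $0<\delta\le\delta_i(\beta)$. For $i=0$, (4) holds and $G\subset K$. This gives (ii).

Suppose that $i-1$ is good, and let $K\in\mathcal P_i^\beta$ have parameter $\delta$. Put $a=a_i$ and $\delta'=n!\,\delta$. On the cells $\tau=(t_0,\dots,t_j)$ of $R_{\delta'}(S)$ with $j\le d_i+1$, define
$$J(\tau)=L_h^{\alpha+j\delta'}(t_0)\quad(j\le k),\qquad J(\tau)=L_f^\beta(t_0)\quad(j=k+1).$$
Since $d_i+1\le n$ and $\alpha+n\delta'\le\beta$, this is a carrier, and always $J(\tau)\subset L_f^\beta(t_0)$. Its restriction to dimensions $\le k$ belongs to $\mathcal P_{i-1}^\alpha$. Hence $J\cap Z_{i-1}^\alpha$ has a $k$-selection, and so does the larger carrier $J\cap Z_{i-1}^\beta$.

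Put $u\sigma=\sigma$ and $v\sigma=(a,\dots,a)$. These have the inclusions required in Definition 4. For $\sigma=(x_0,\dots,x_j)$, let
$$U_\sigma=U\big(\min\{h_a,\ h_{x_0}-j\delta\}\big).$$
This set contains $a$, the entries of $\sigma$, and $U_{\sigma'}$ for every face $\sigma'$. By Lemma 5 we can choose, recursively, a chain $D\sigma$ of $R_{(j+1)!\delta}(U_\sigma)$ whose boundary is the cycle $u\sigma-v\sigma-D\partial\sigma$ of $R_{j!\delta}(U_\sigma)$. Here $(j+1)!\,\delta\le\delta'$. If $\tau$ occurs in $D\sigma$, then $t_0\in U_\sigma$, so
$$J(\tau)\subset L_f^\beta(t_0)\subset L_f^\beta(a)\cup K(\sigma).$$
This proves (iii). For a $(k+1)$-cell $\tau$, the set $J(\tau)\cap Z_{i-1}^\beta$ is of the form in (c). Lemma 3 now gives (iv). □

COROLLARY 7. *Let $X$ be a set and $Y$ compact Hausdorff. Let $f$ be lower semicontinuous in $y$ and satisfy* (B1). *Let $0\le k\le\infty$ and $\beta_0>f_*$. Suppose that, for $f_*<\beta<\beta_0$, each $L_f^\beta(x)$ has $\tilde H_j=0$ for $0\le j<k$ and, if $k<\infty$, each $L_f^\beta(W)$ with $W$ finite and nonempty has $\tilde H_k=0$. Then $f^*=f_*$. In particular, it suffices that the individual sets $L_f^\beta(x)$ be acyclic.*

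PROOF. Take $g=f$ and $p=k$ in Theorem 6. □

The case $k=0$ gives Terkelsen's theorem [21, Theorem 3] for Hausdorff $Y$. For convex $X$, the equicontinuity in (A) can be avoided by using intersections for $g$ as well.

THEOREM 8. *Let $X$ be convex, every $f(\cdot,y)$ quasi-concave, and every $g(\cdot,y)$ upper semicontinuous on polytopes. Let $0\le k\le\infty$. Suppose that, for all $\beta\in I$ and nonempty finite $W\subset X$, we have $\tilde H_j(L_g^\beta(W))=0$ for $0\le j<k$ and, if $k<\infty$, $\tilde H_k(L_f^\beta(W))=0$. Then $(*)$ holds.*

PROOF. Only the choices of $r$ and $G$ in Case (A) have to be changed. The open sets $\{x\in\Delta:g(x,y)<\beta\}$, $y\in Y$, cover $\Delta$. By the Lebesgue covering lemma, there is $r>0$ with $L_g^\beta(B_r(x))\neq\emptyset$ for all $x\in\Delta$. The carrier $G(\sigma)=L_g^\beta(B_r(\sigma))$ then has nonempty values, and it satisfies (ii) by Lemma 3(b). □

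REMARK 2. The Fan–Liu theorem has the assumptions of Theorem 8 in the variable $x$. In it, $Y$ is a compact convex subset of a Hausdorff topological vector space, and $g(x,\cdot)$ is quasi-convex but need not be lower semicontinuous. To obtain it, take $k=\infty$ in the last proof, choose points $y(x)\in L_g^\beta(B_r(x))$, and use
$$G(x_0,\dots,x_j)=\operatorname{conv}\{y(x_0),\dots,y(x_j)\}.$$

REMARK 3. Let $X=[0,1]$, $Y=[0,1]\times S^2$, and
$$f(x,(t,s))=(t-x)(1-2t),\qquad g(x,(t,s))=|t-x|.$$
Then $g_*=0$, and Theorem 6 applies with $p=k=1$. No level set of $f$ or $g$ is acyclic. For $0<\beta\le1/10$, the set $L_f^\beta(0)$ is disconnected and misses $L_g^\beta(1/4)$. Since $f$ vanishes at $t=1/2$, the hypotheses of Corollary 2 would have to hold for $W=\{0\}$, and there (b) fails. Thus Theorem 1 strictly extends the theorem of [12].

Finally we show that the conditions of Theorem 6 cannot be reduced. Let $\mu,\nu:\{0,1,\dots\}\to\{0,1,\dots,\infty\}$. Say that $(f,g)$ has *type* $(\mu,\nu)$ if, for all $\beta\in I$, $j\ge0$ and nonempty finite $W\subset X$,
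$$|W|\le\mu(j)\ \Rightarrow\ \tilde H_j(L_f^\beta(W))=0,\qquad |W|\le\nu(j)\ \Rightarrow\ \tilde H_j(L_g^\beta(W))=0.$$

THEOREM 9. *Let $X,Y,f,g,\beta_0$ range over all data satisfying the standing assumptions of this section. For given $\mu,\nu$, the following are equivalent.*

(a) *Every pair of type $(\mu,\nu)$ satisfying* (A) *satisfies $(*)$.*

(b) *Every pair of type $(\mu,\nu)$ satisfying* (B) *satisfies $(*)$.*

(c) *There are $0\le p\le k\le\infty$ such that $\nu(j)\ge1$ for $j<p$, $\mu(j)\ge1$ for $p\le j<k$, and $\mu(k)=\infty$ if $k<\infty$.*

PROOF. By Theorem 6, (c) implies (a) and (b). Suppose that (c) fails. Then there is a least $p$ with $\nu(p)=0$, and a least $q\ge p$ with $\mu(q)=0$. Also $\mu(j)<\infty$ for $j<q$, since otherwise the pair $(\min\{p,j\},j)$ would satisfy (c). Choose an integer $m\ge1$ with $m\ge\mu(j)$ for all $j<q$, and put $N=q+m$.

We use a fibred join, a standard construction (see [5]). Let $\rho$ be a continuous map of the Cantor set $T$ onto the unit sphere $S^N\subset\mathbb R^{N+1}$. In the join of $q+1$ copies of $T$, let $Y_q$ be the compact set of points
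$$t_0c_0+\dots+t_qc_q\quad\text{with}\quad\rho(c_0)=\dots=\rho(c_q).$$
The common value defines a continuous surjection $\pi:Y_q\to S^N$. Let $Y_p\subset Y_q$ be the closed set on which $t_i=0$ for $i>p$. For $l\in\{p,q\}$ we have two facts.

First, *closed subsets of $Y_l$ have no homology above degree $l$.* Indeed, the join of $l+1$ Cantor sets is an inverse limit of $l$-dimensional polyhedra, so $\dim Y_l\le l$.

Second, *for closed $\Sigma\subset S^N$, the sets $\Sigma$ and $Y_l\cap\pi^{-1}(\Sigma)$ have the same homology below degree $l$.* Indeed, each fibre of $Y_l\to S^N$ is an inverse limit of joins of $l+1$ nonempty finite sets, and these joins are $(l-1)$-connected. So the Vietoris–Begle theorem [20, Theorem 6.9.15] applies. It states that a continuous surjection of compact Hausdorff spaces whose fibres have no reduced cohomology below degree $l$ induces isomorphisms in cohomology below degree $l$.

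Let $X$ be the closed unit ball of $\mathbb R^{N+1}$, $Y=Y_q$ and $\beta_0=1$. Define
$$f(x,y)=\langle x,\pi y\rangle,\qquad g(x,y)=\begin{cases}|x|+\min\{0,\langle x,\pi y\rangle\},&y\in Y_p,\\ 2,&y\notin Y_p.\end{cases}$$
Then $f\le g$, both functions are lower semicontinuous in $y$ and $2$-Lipschitz in $x$, and $f$ is linear in $x$. So (A) and (B1) hold. Since $f(x',\cdot)\ge f(x,\cdot)-\delta$ implies $|x-x'|\le\delta$, (B2) holds with $M=2$. However,
$$f^*=1>0=g_*.$$
It remains to check the type. Let $0<\beta<1$, and let $W\subset X$ be finite and nonempty.

The set $L_g^\beta(W)$ is the preimage in $Y_p$ of
$$\{s\in S^N:\langle x,s\rangle\le\beta-|x|\ \text{ for all }x\in W\text{ with }|x|>\beta\}.$$
This set is empty, or all of $S^N$, or a geodesically convex subset of an open hemisphere. As $N>p$, the two facts give $\tilde H_j(L_g^\beta(W))=0$ for all $j\ge0$ with $j\ne p$. Nothing is required in degree $p$, because $\nu(p)=0$.

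For $f$, the groups above degree $q$ vanish, and nothing is required in degree $q$. For the lower degrees we may assume $|W|\le m$. The set $L_f^\beta(W)$ is the preimage of
$$\Sigma=\{s\in S^N:\langle x,s\rangle\le\beta\ \text{ for all }x\in W\}.$$
Project $\Sigma$ orthogonally to the span of $W$. The image is nonempty and convex, and each fibre is a point or a sphere of dimension at least $N-m=q$. By the Vietoris–Begle theorem, $\Sigma$ has no reduced homology below degree $q$. By the second fact, neither has $L_f^\beta(W)$.

Thus $(f,g)$ has type $(\mu,\nu)$, and both (a) and (b) fail. □
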